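# A short proof of the oracle property for sparse dimension reduction in partially linear single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Wang, Zhu and Liang (2012) select covariates in a partially linear single-index model by penalizing a leading generalized eigenvector. We give a short, self-contained proof of their main result: the estimator is consistent, has the oracle property and is asymptotically normal. We work under their assumptions, namely bounded fourth moments, a well-conditioned covariance matrix, an eigenvalue gap, a fixed set of relevant covariates and suitably scaled penalties. The proof confines the Lagrange multiplier by one chain of inequalities and reads the rest from the stationarity equation. It covers every global minimizer, and the condition on the dimension $d_n$ weakens from $d_n^3/n\to0$ to $d_n^2/n\to0$. Misprints in the original penalty condition and covariance formula are corrected.

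**AMS 2000 subject classifications:** Primary 62G08; secondary 62G20, 62F12.

**Keywords and phrases:** Coordinate-independent sparse estimation, cumulative slicing, diverging dimension, Lagrange multiplier, oracle property.

## 1. Introduction

The partially linear single-index model (PLSIM) adds an unknown function of one index to a linear predictor. Carroll et al. (1997) studied its estimation, and Liang et al. (2010) treated variable selection in fixed dimension. For diverging dimension, Zhang, Wang, Zhu and Liang (2012, henceforth ZWZL) observed that one generalized eigenvector carries the directions of both parameter vectors. They estimated it by combining the cumulative slicing (CUME) matrix of Zhu, Zhu and Feng (2010) with the coordinate-independent sparse estimation (CISE) of Chen et al. (2010). Their main result is the oracle property (their Theorem 3.2), together with a rate of convergence and a normal limit (their Theorems 3.1 and 3.3).

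The closest earlier proofs are those of Chen et al. (2010), in fixed dimension, and of ZWZL. Both construct a local minimizer by expanding the criterion on a manifold. ZWZL also bound perturbations of matrix square roots, refer to Chen et al. for the last step of selection consistency, and carry out a second manifold expansion for the oracle comparison. They then import three further expansions to obtain normality.

Related results concern other estimators or other questions. Lei and Vu (2015) proved support recovery for a convex relaxation of sparse principal component analysis by a primal-dual witness argument. Elsener and van de Geer (2018) and Janková and van de Geer (2018) bounded the error of stationary points of a penalized eigenvector criterion, within a neighbourhood where the risk is convex. Gaynanova et al. (2014) showed that equal penalty weights can limit the attainable sparsity in generalized eigenvalue problems.

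In this paper we avoid localization altogether. The Lagrange multiplier of a minimizer lies between the penalized and the unpenalized Rayleigh quotient, so it is close to the leading eigenvalue. The stationarity equation is then nearly linear, and one inner product shows that both the estimation error and the subgradient of the penalty are small. A selected coordinate has a subgradient as large as its penalty weight, so heavily penalized coordinates vanish. The same equation, restricted to the remaining coordinates, gives the limit law.

The individual tools are standard. Reading zeros from the stationarity conditions follows Fan and Li (2001) and Zou (2006). Testing these conditions against the error vector is the device used by Elsener and van de Geer (2018), and bounding an eigenvector error by a residual divided by a gap goes back to Davis and Kahan (1970). Our moment bound is the projection argument of Hoeffding (1948). What we add is their combination through the bound on the multiplier. No lemma from these papers or from ZWZL is used.

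Section 2 sets up the model. Section 3 states Theorems 3.1–3.4, numbered as in ZWZL, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2. Model and dimension reduction framework

Consider
$$Y=\mathbf X^\tau\boldsymbol\beta_0+g(\mathbf Z^\tau\boldsymbol\theta_0)+\varepsilon,$$
where $\boldsymbol\beta_0\in\mathbb R^{p_n}$, and $\boldsymbol\theta_0\in\mathbb R^{q_n}$ is a unit vector with positive first entry. Put $\mathbf T=(\mathbf X^\tau,\mathbf Z^\tau)^\tau$, $\Sigma=\operatorname{Cov}(\mathbf T)$ and $d_n=\max\{p_n,q_n\}$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $A^{\otimes2}=AA^\tau$. With $F$ the distribution function of $Y$, the CUME matrix is
$$\mathcal M=\int \mathbf m(y)^{\otimes2}\,dF(y),\qquad \mathbf m(y)=\operatorname{Cov}\{\mathbf T,\mathbf 1(Y\le y)\}.$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the problem $\mathcal Mv=\lambda\Sigma v$, and let $v_0$ be a leading eigenvector with $v_0^\tau\Sigma v_0=1$. The framework of ZWZL is that
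$$v_0=(\varphi_1\boldsymbol\beta_0^\tau,\varphi_2\boldsymbol\theta_0^\tau)^\tau,\qquad\varphi_1\varphi_2\ne0. \tag{2.1}$$

Let $\boldsymbol\beta_{10}\in\mathbb R^{p_0}$ and $\boldsymbol\theta_{10}\in\mathbb R^{q_0}$ collect the nonzero coefficients, and put $s=p_0+q_0$. Move the corresponding covariates $\mathbf T_0$ to the front, so that $v_0$ has support $\mathcal A_0=\{1,\dots,s\}$. A subscript $(0)$ denotes the subvector or block indexed by $\mathcal A_0$.

Given i.i.d. observations $W_i=(\mathbf T_i,Y_i)$, $1\le i\le n$, define
$$\Sigma_n=\frac1n\sum_{i}(\mathbf T_i-\bar{\mathbf T})^{\otimes2},\qquad
\mathcal M_n=\frac1n\sum_{i}\Big\{\frac1n\sum_j(\mathbf T_j-\bar{\mathbf T})\mathbf 1(Y_j\le Y_i)\Big\}^{\otimes2}.$$

## 3. Estimation and main results

### 3.1. The estimators

For weights $\alpha_r\ge0$, put $\rho(v)=\sum_r\alpha_r|v_r|$. Let $\tilde v_n$ be any minimizer of
$$Q(v)=-v^\tau\mathcal M_nv+\rho(v)\quad\text{subject to}\quad v^\tau\Sigma_nv=1. \tag{3.1}$$
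The substitution $u=\Sigma_n^{1/2}v$ turns this into problem (2.3) of ZWZL. Since $Q$ is even, we fix the sign by requiring $v_0^\tau\Sigma\tilde v_n\ge0$.

Let $\mathcal A_n$ be the support of $\tilde v_n$, and $\tilde v_{n(\tilde0)}$ its nonzero subvector. Let $\hat v_n^I$ be any minimizer of (3.1) computed from the covariates in $\mathcal A_n$ alone. Let $\hat v_n^{\,o}$ be the unpenalized minimizer computed from $\mathbf T_0$ alone. Both follow the same sign convention after padding with zeros. Finally, write
$$a_n=\max_{r\le s}\alpha_r,\qquad b_n=\min_{r>s}\alpha_r.$$
The weights may depend on the data, in which case limits involving them are in probability.

### 3.2. Asymptotic properties of $\tilde v_n$

**Theorem 3.1.** *Suppose that Conditions (A0)–(A2) in the Appendix hold, $d_n^2/n\to0$ and $\sqrt n\,a_n\to0$. Then $\|\tilde v_n-v_0\|=O_P(d_n/\sqrt n)$.*

**Theorem 3.2.** *If, in addition, $\sqrt n\,b_n/d_n\to\infty$, then*

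*(i) $P(\mathcal A_n=\mathcal A_0)\to1$;*

*(ii) $\|\tilde v_{n(\tilde0)}-\hat v_n^I\|^2=o_P(1/n)$ and $\|\tilde v_{n(\tilde0)}-\hat v_n^{\,o}\|^2=o_P(1/n)$.*

**Remark 1.** ZWZL print $\max_{r>s}\alpha_r$ in place of $b_n$, but their proof uses the minimum (see their (A.13)). With the maximum, part (i) is false. An example is given in Appendix A.7.

**Remark 2.** ZWZL define $\tilde v_n$ as a global minimizer, while their proof constructs a consistent local one. Our theorems cover both. They hold for any local minimizer such that $P(v_0^\tau\Sigma\tilde v_n\ge c_0)\to1$ for some $c_0>0$; see Appendix A.7.

To describe the limit law, put $\eta(x)=\int\{\mathbf 1(x\le y)-F(y)\}\mathbf m(y)\,dF(y)$ and
$$\Psi=\mathbf m(Y)^{\otimes2}+(\mathbf T-E\mathbf T)\eta(Y)^\tau+\eta(Y)(\mathbf T-E\mathbf T)^\tau-3\mathcal M,\qquad
\Gamma=(\mathbf T-E\mathbf T)^{\otimes2}-\Sigma.$$
Let $v^{(1)}=v_{(0)},v^{(2)},\dots,v^{(s)}$ be $\Sigma_{(0)}$-orthonormal solutions of $\mathcal M_{(0)}v^{(m)}=\lambda^{(m)}\Sigma_{(0)}v^{(m)}$, and set
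$$R=\sum_{m=2}^s\frac{v^{(m)}v^{(m)\tau}}{\lambda_1-\lambda^{(m)}},\qquad
\xi=R\big(\Psi_{(0)}-\lambda_1\Gamma_{(0)}\big)v_{(0)}-\tfrac12\big(v_{(0)}^\tau\Gamma_{(0)}v_{(0)}\big)v_{(0)}.$$

**Theorem 3.3.** *Under the conditions of Theorem 3.2 and Condition (A0′), $\sqrt n(\tilde v_{n(\tilde0)}-v_{(0)})\xrightarrow{L}N(0,\boldsymbol\Omega_0)$, where $\boldsymbol\Omega_0=\operatorname{Var}(\xi)$.*

**Remark 3.** This is the covariance (3.1) of ZWZL after two corrections. The last factor $u_0^{(m)}$ in their numerator should be $u_0^{(1)}$. Their $\aleph_{\mathcal M_{(0)}}$, which stands for the influence function of $\mathcal M_{n(0)}$, should be $\Psi_{(0)}$; in particular, the printed expression has an extra factor 2 and omits the effect of centring at $\bar{\mathbf T}$. The agreement is checked in Appendix A.7.

### 3.3. Asymptotic distribution of the estimator of $\boldsymbol\theta_{10}$

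Let $\hat{\boldsymbol\theta}_{10}$ be the $\mathbf Z$-part of $\tilde v_{n(\tilde0)}$, rescaled to have unit length and a positive first entry. Let $\boldsymbol\pi_1$ be the matrix that extracts the last $q_0$ of $s$ coordinates, and put $\mathbf J=(\mathbf I_{q_0}-\boldsymbol\theta_{10}^{\otimes2})/\|\boldsymbol\pi_1v_{(0)}\|$.

**Theorem 3.4.** *Under the conditions of Theorem 3.3, $\sqrt n(\hat{\boldsymbol\theta}_{10}-\boldsymbol\theta_{10})\xrightarrow{L}N(0,\mathbf J\boldsymbol\pi_1\boldsymbol\Omega_0\boldsymbol\pi_1^\tau\mathbf J)$.*

## 4. Discussion

The constant in our main lemma depends neither on the dimension nor on $s$. Consequently, Theorems 3.1 and 3.2(i) remain true, with the same proofs, when $s$ diverges, provided that the lower bound on the entries of $v_0$ in (A0) is replaced by $\sqrt n\min_{r\le s}|v_{0,r}|/d_n\to\infty$. ZWZL list diverging $s$ as an open case. Our other results keep $s$ fixed.

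ZWZL go on to estimate the scale of $\boldsymbol\beta_0$ by local linear smoothing, under additional conditions (their Theorems 3.5 and 3.6). That second-stage estimator is not treated here.

## Appendix

### A.1. Assumptions

All constants below are independent of $n$.

- **(A0)** Relation (2.1) holds, $s$ is fixed, $\min_{r\le s}|v_{0,r}|$ is bounded away from zero, and $\lambda_1-\lambda_2\ge\gamma>0$.
- **(A0′)** The law of $(\mathbf T_0,Y)$ and the vector $v_{(0)}$ do not depend on $n$.
- **(A1)** Every coordinate of $\mathbf T$ has fourth moment at most $C_0$.
- **(A2)** The eigenvalues of $\Sigma$ lie in $[\underline c,\bar C]\subset(0,\infty)$.

Conditions (A1) and (A2) are those of ZWZL. Conditions (A0) and (A0′) make explicit the standing setting of their Sections 2 and 3, where $v_{(0)}$, $\lambda_1>\lambda_2$ and $\boldsymbol\Omega_0$ are treated as fixed.

The Cauchy–Schwarz inequality gives $0\le v^\tau\mathcal Mv\le v^\tau\Sigma v$, so $0\le\lambda_1\le1$. Hence $H=\lambda_1\Sigma-\mathcal M$ is positive semidefinite, $\|H\|\le\bar C$, and
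$$Hv_0=0,\qquad w^\tau Hw\ge\gamma\,w^\tau\Sigma w\quad\text{whenever }v_0^\tau\Sigma w=0. \tag{A.1}$$

### A.2. Two lemmas

The first lemma is deterministic: $\mathcal M_n$ and $\Sigma_n$ may be any symmetric matrices. Write
$$\delta=\|\mathcal M_n-\mathcal M\|+\|\Sigma_n-\Sigma\|+\Big(\sum_{r\le s}\alpha_r^2\Big)^{1/2}.$$

**Lemma A.1.** *Assume (A2) and (A.1), and let $v_0$ vanish outside $\mathcal A_0$. Suppose that $\delta\le\underline c/2$. For a minimizer $\tilde v$ of (3.1) with $v_0^\tau\Sigma\tilde v\ge0$, define*
$$\mu=\tilde v^\tau\mathcal M_n\tilde v-\tfrac12\rho(\tilde v),\qquad\zeta=2(\mathcal M_n-\mu\Sigma_n)\tilde v.$$
*Then*
$$|\zeta_r|\le\alpha_r\ \text{ for all }r,\qquad\zeta_r=\alpha_r\operatorname{sign}(\tilde v_r)\ \text{ if }\tilde v_r\ne0, \tag{A.2}$$
*and, for a constant $K$ depending only on $\underline c,\bar C,\gamma$,*
$$|\mu-\lambda_1|+\|\tilde v-v_0\|+\|\zeta\|\le K\delta. \tag{A.3}$$

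*Proof.* Constants in $O(\cdot)$ depend only on $\underline c,\bar C,\gamma$. Every feasible $v$ has $\|v\|^2\le2/\underline c$, so minimizers exist, and
$$v^\tau\Sigma v=1+O(\delta),\qquad v^\tau\mathcal M_nv=\lambda_1-v^\tau Hv+O(\delta). \tag{A.4}$$

**Step 1 (stationarity).** Fix a vector $h$ and rescale $\tilde v+th$ to be feasible. Along this curve, the right derivative of $Q$ at $t=0$ is $\rho'(\tilde v;h)-h^\tau\zeta$, where $\rho'$ is the directional derivative. It must be nonnegative. Taking $h=\pm e_r$, the coordinate vectors, gives (A.2).

**Step 2 (the multiplier).** Let $v^*$ be a feasible multiple of $v_0$. Then $Hv^*=0$ and $\rho(v^*)=O(\delta)$. By (A.4), minimality and $\rho\ge0$,
$$\lambda_1-O(\delta)\le-Q(v^*)\le-Q(\tilde v)\le\mu\le\tilde v^\tau\mathcal M_n\tilde v\le\lambda_1+O(\delta).$$
Thus $\mu=\lambda_1+O(\delta)$.

**Step 3 (one inner product).** Write $\tilde v=\ell v_0+w$, where $\ell=v_0^\tau\Sigma\tilde v\ge0$ and $v_0^\tau\Sigma w=0$. Step 2 gives $\|\mathcal M_n-\mu\Sigma_n+H\|=O(\delta)$, and therefore
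$$\|\zeta+2Hw\|=O(\delta). \tag{A.5}$$
For $r>s$ we have $w_r=\tilde v_r$, so $\zeta_rw_r\ge0$ by (A.2). For $r\le s$ we have $|\zeta_r|\le\alpha_r$. Hence $\zeta^\tau w\ge-\delta\|w\|$, and (A.1) yields
$$2\gamma\underline c\,\|w\|^2\le2w^\tau Hw=(\zeta+2Hw)^\tau w-\zeta^\tau w\le O(\delta)\|w\|.$$
So $\|w\|=O(\delta)$, and then $\|\zeta\|=O(\delta)$ by (A.5). Finally, $\ell^2=\tilde v^\tau\Sigma\tilde v-w^\tau\Sigma w=1+O(\delta)$ and $\ell\ge0$, so $\ell=1+O(\delta)$. □

The second lemma supplies the sampling bounds. Let $\Psi_i$ and $\Gamma_i$ denote $\Psi$ and $\Gamma$ evaluated at $W_i$.

**Lemma A.2.** *Under (A1), the entries of $\Psi$ and $\Gamma$ have mean zero and bounded variance. Each entry of*
$$\mathcal M_n-\mathcal M-\frac1n\sum_i\Psi_i\qquad\text{and}\qquad\Sigma_n-\Sigma-\frac1n\sum_i\Gamma_i$$
*has second moment $O(n^{-2})$. The bounds depend only on $C_0$.*

*Proof.* The matrices $\Sigma_n$ and $\mathcal M_n$ are V-statistics $n^{-k}\sum f(W_{i_1},\dots,W_{i_k})$, with $k=2$ and $k=5$ and the respective kernels
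$$\tfrac12(\mathbf T_1-\mathbf T_2)^{\otimes2},\qquad(\mathbf T_2-\mathbf T_3)(\mathbf T_4-\mathbf T_5)^\tau\,\mathbf 1(Y_2\le Y_1)\,\mathbf 1(Y_4\le Y_1).$$
Their means are $\Sigma$ and $\mathcal M$. By (A1), their entries have bounded second moments, even when indices coincide.

Put $f_j(x)=E(f\mid W_j=x)-Ef$. For the first kernel, $f_1+f_2=\Gamma$. For the second, $f_1=\mathbf m(Y)^{\otimes2}-\mathcal M$ and $f_2+f_3=(\mathbf T-E\mathbf T)\eta(Y)^\tau-\mathcal M$, while $f_4+f_5$ is the transpose of the latter. These sum to $\Psi$.

Each remainder in the lemma is therefore the V-statistic with kernel $f-Ef-\sum_jf_j(W_j)$. This kernel has conditional mean zero given any single argument. Expand the square of one entry as an average over $2k$ indices. If at least $2k-1$ of them are distinct, one of the two factors has distinct arguments and shares at most one with the other, so the term has mean zero. The remaining terms have bounded means and form a fraction $O(n^{-2})$ of the total. □

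### A.3. Proof of Theorem 3.1

By Lemma A.2, the entries of $\mathcal M_n-\mathcal M$ and $\Sigma_n-\Sigma$ have second moments $O(1/n)$, uniformly. Bounding the operator norm by the Frobenius norm and using $\sqrt n\,a_n\to0$, we get $\delta=O_P(d_n/\sqrt n)=o_P(1)$. Lemma A.1 thus applies with probability tending to one, and (A.3) gives the result. □

### A.4. Proof of Theorem 3.2

**Part (i).** By (A.2) and (A.3), every $r\in\mathcal A_n$ satisfies $\alpha_r=|\zeta_r|\le K\delta$. Since $P(K\delta<b_n)\to1$, we have $P(\mathcal A_n\subset\mathcal A_0)\to1$. The reverse inclusion follows from Theorem 3.1 and (A0).

**Part (ii).** Call (3.1), computed from $\mathbf T_0$ alone, the *reduced problem*. Its matrices are the leading blocks of $\mathcal M_n$ and $\Sigma_n$, so it is (3.1) restricted to vectors supported in $\mathcal A_0$. On the event $\{\mathcal A_n=\mathcal A_0\}$, both $\tilde v_{n(\tilde0)}$ and $\hat v_n^I$ therefore minimize it. The vector $\hat v_n^{\,o}$ minimizes it with zero weights.

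The reduced problem inherits (A2) and (A.1); in particular, $\|R\|\le1/(\gamma\underline c)$. For the rest of the proof all quantities refer to this problem, and we drop the subscript $(0)$.

Let $\hat v$ be any minimizer, signed as above, and put $\Delta=\hat v-v_0$. The dimension is now fixed, so $\delta=O_P(n^{-1/2})$. By (A.3), both $\Delta$ and $\mu-\lambda_1$ are $O_P(n^{-1/2})$. By (A.2), $\|\zeta\|\le\sqrt s\,a_n=o_P(n^{-1/2})$. Insert $\hat v=v_0+\Delta$ into the definition of $\zeta$ and into the constraint, and discard products of two $O_P(n^{-1/2})$ terms:
$$H\Delta+(\mu-\lambda_1)\Sigma v_0=(\mathcal M_n-\lambda_1\Sigma_n)v_0+o_P(n^{-1/2}),$$
$$2v_0^\tau\Sigma\Delta=-v_0^\tau(\Sigma_n-\Sigma)v_0+o_P(n^{-1/2}).$$
The definition of $R$ gives $R\Sigma v_0=0$ and $RH=\mathbf I-v_0v_0^\tau\Sigma$. Multiplying the first equation by $R$ and substituting the second, we obtain
$$\Delta=R\{(\mathcal M_n-\mathcal M)-\lambda_1(\Sigma_n-\Sigma)\}v_0-\tfrac12\{v_0^\tau(\Sigma_n-\Sigma)v_0\}v_0+o_P(n^{-1/2}). \tag{A.6}$$
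The leading terms depend neither on the choice of minimizer nor on the weights. The three estimators hence differ by $o_P(n^{-1/2})$. □

### A.5. Proof of Theorem 3.3

By (A.6) and Lemma A.2, $\sqrt n(\tilde v_{n(\tilde0)}-v_{(0)})=n^{-1/2}\sum_i\xi_i+o_P(1)$. Here the $\xi_i$ are i.i.d. copies of $\xi$, which has mean zero, finite variance and, by (A0′), a fixed law. The central limit theorem completes the proof. □

### A.6. Proof of Theorem 3.4

The map $x\mapsto\operatorname{sign}(x_1)x/\|x\|$ sends $\boldsymbol\pi_1v_{(0)}=\varphi_2\boldsymbol\theta_{10}$ to $\boldsymbol\theta_{10}$, and its derivative there is $\operatorname{sign}(\varphi_2)\mathbf J$. Apply the delta method to Theorem 3.3. □

### A.7. Details for the remarks

Nothing in this section is needed for the proofs above.

**Remark 1.** Take a model satisfying (A0) and (A0′), with $d_n^2/n\to0$ and at least two irrelevant covariates, in which $\mathbf T\sim N(0,\mathbf I)$ is independent of $\varepsilon$. Set $\alpha_r=0$ for $r\le s+1$ and $\alpha_r=1$ otherwise. The condition with the maximum then holds.

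The proofs of the inclusion $\mathcal A_n\subset\mathcal A_0$ and of (A.6) do not use that $v_0$ is nonzero on $\mathcal A_0$. They therefore apply with $\mathcal A_0$ enlarged to $\{1,\dots,s+1\}$. The covariate $T_{s+1}$ is independent of $(\mathbf T_0,Y)$, so $e_{s+1}$ is an eigenvector with eigenvalue zero. The last coordinate of the enlarged $\xi$ is thus
$$T_{s+1}\{\eta(Y)^\tau v_0/\lambda_1-\mathbf T^\tau v_0\}.$$
Its variance is positive, because $\eta(Y)^\tau v_0$ is bounded while $\mathbf T^\tau v_0$ is standard normal. So $\sqrt n\,\tilde v_{n,s+1}$ has a nondegenerate normal limit, and $P(\mathcal A_n=\mathcal A_0)\to0$.

**Remark 2.** In Lemma A.1, global minimality enters only in Step 2. For a local minimizer, (A.2) and $Hv_0=0$ give instead
$$(\mu-\lambda_1)\,v_0^\tau\Sigma_n\tilde v=v_0^\tau(\mathcal M_n-\lambda_1\Sigma_n)\tilde v-\tfrac12v_0^\tau\zeta=O(\delta).$$
If $v_0^\tau\Sigma\tilde v\ge c_0$ and $\delta$ is small enough, then $\mu=\lambda_1+O(\delta)$, with constants also depending on $c_0$. A local minimizer supported in $\mathcal A_0$ is a local minimizer of the reduced problem, so the remaining arguments are unchanged.

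**Remark 3.** Drop the subscript $(0)$. Put $S=\Sigma^{-1/2}$, $G=S\mathcal MS$ and $u_m=S^{-1}v^{(m)}$, and write the influence function of $\Sigma_n^{-1/2}$ as $SD$. Differentiating $S\Sigma S=\mathbf I$ gives $D+D^\tau=-S\Gamma S$. With the two corrections, the vector inside the variance in ZWZL's (3.1) is
$$S\sum_{m\ge2}\frac{u_mu_m^\tau\Phi u_1}{\lambda_1-\lambda^{(m)}}+SDu_1,\qquad\Phi=D^\tau G+GD+S\Psi S.$$
Now
$$u_m^\tau\Phi u_1=v^{(m)\tau}(\Psi-\lambda_1\Gamma)v^{(1)}-(\lambda_1-\lambda^{(m)})u_m^\tau Du_1.$$
The vector therefore equals $R(\Psi-\lambda_1\Gamma)v^{(1)}+(u_1^\tau Du_1)v^{(1)}$. This is $\xi$, since $u_1^\tau Du_1=-\tfrac12v^{(1)\tau}\Gamma v^{(1)}$.
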